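# IDEAL DENOISING CAN FAIL IN WHITE NOISE WHEN EACH HAAR PACKET COEFFICIENT IS GAUSSIAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrando and Pyke showed that best basis thresholding, in a library with $M$ vectors, comes within a factor $O(\log M)$ of the oracle risk when the noise is white and strictly sub-Gaussian in every direction. For one basis it suffices to control each coefficient separately. We show that for libraries it does not. For Haar wavelet packets in $\mathbb R^n$, $n=2^m$, we construct white noise, each of whose packet coefficients is exactly standard normal, such that every estimator exceeds the oracle risk at some signal by a factor $n^{0.094}$, with probability tending to one. For white noise with strictly sub-Gaussian library coefficients and failure probability $e/M$, we determine the best factor for each library ($n\ge24$) up to a logarithm. It is at least a power of $n$ for every library of polynomial size containing the standard basis and a Fourier, cosine or Walsh basis. For $2\le L\le n$ bases and failure probability $\delta\le1/8$, the worst-case factor has exact order $\log n+\min\{L/\delta,\ n\log(1/\delta)\}$.

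**Key words:** Oracle inequalities. Best basis. Lower bounds. Sub-Gaussian noise. Wavelet packets. Noiselets.

## 1. Introduction

We ask how little can be assumed about the noise in oracle based denoising. The data are $y=s+z\in\mathbb R^n$, and $\mathcal L$ is a library of orthonormal bases made of $M$ distinct vectors, called *atoms*. One wants an estimator that satisfies, for every $s$ and with probability at least $1-\delta$,

$$\|\hat s-s\|^2\le c\,\mathcal R^\star(s),\tag{1}$$

where $\mathcal R^\star(s)$ is the oracle risk in the best basis.

Donoho and Johnstone [1] obtained (1), with $c=O(\log M)$ and $\delta=e/M$, for Gaussian white noise. Ferrando and Pyke [2] extended this to white noise that is strictly sub-Gaussian in every direction. They remark [2, Section 5] that a weaker hypothesis would be more natural and suffices for one basis, but that their method gives no useful estimate for a library. In one basis, indeed, only the laws of the individual coefficients matter [3, 4, 5].

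The algorithm of [1, 2] reads only library coefficients, and the oracle uses only their variances. Does a logarithmic factor survive if the noise is white and each library coefficient, taken alone, is strictly sub-Gaussian?

It does not, even for estimators that know the law of the noise. Put $\kappa=\frac34\log_23-1=0.1887\ldots$.

- For Haar packets with $n=2^m$ large, a white noise with exactly Gaussian coefficients forces $c>n^{\kappa/2}/m^6$ for every $\delta<1-4/m$. For $\delta=e/M$, another such noise forces $c>2^{-13}n^\kappa$ (Theorem 2 and Corollary 1).
- For every library, $n\ge24$ and $\delta<3/n$, the best $c$ agrees with a deterministic quantity $\rho(\mathcal L)$ up to a factor $O(\log(M/\delta))$ (Theorem 3).
- For large $n$, $\rho(\mathcal L)$ is at least a power of $n$ if $M$ is polynomial in $n$ and $\mathcal L$ contains the standard basis and a trigonometric basis (Theorem 4).
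- Over libraries of at most $L$ bases, with $2\le L\le n$ and $\delta\le1/8$, we find the worst-case $c$ up to absolute constants. The algorithm of [1, 2], with a suitable threshold, attains it (Theorem 5).

We do not find the exact exponent for Haar packets. At $\delta=e/M$ we show that it lies between $\kappa$ and $1/2$.

The examples rest on vectors that are small against every atom and are nevertheless differences of two sparse signals. Such a vector can be planted in the noise without disturbing the covariance or the tails of the coefficients. For Haar packets we use the noiselets of Coifman, Geshwind and Meyer [6]. We decompose them by interpolating on the middle layers of the cube, a device that Alman and Williams [7] used to show that Walsh matrices are not rigid. Non-rigidity of Fourier matrices is proved in [8], and linear dependence of spikes and sines is studied in [9].

Analyses of the Dantzig selector and the Lasso [10, 11] also control the noise only through its inner products with the atoms, but they assume a well-conditioned dictionary. The lower bounds we know for ill-conditioned dictionaries concern convex estimators [12] or polynomial-time ones [13]. Ours apply to all estimators.

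Section 2 recalls the result of [2], and Section 3 introduces the noise class. Section 4 contains the theorems and Section 5 some comments. Appendix A constructs the noise vectors, and Appendix B supplies two upper bounds.

## 2. Summary of Known Results

The noise variance is $1$ throughout, and $\mathcal U=\{u_x\}$ is the standard basis. Set

$$\mathcal R(s,\mathcal B)=\sum_{a\in\mathcal B}\min(\langle s,a\rangle^2,1),\qquad \mathcal R^\star(s)=\min_{\mathcal B\in\mathcal L}\mathcal R(s,\mathcal B),\qquad \|v\|_{\mathcal L}=\max_{a\text{ atom}}|\langle v,a\rangle|.$$

Note that $\mathcal R^\star(\theta s)\le\mathcal R^\star(s)$ for $|\theta|\le1$. Also, $\mathcal R^\star(s)=\|s\|^2$ whenever either side is less than $1$.

Given $\Lambda>0$, the *best basis estimator* selects a basis $\hat{\mathcal B}$ minimizing

$$\mathcal E(y,\mathcal B)=\sum_{a\in\mathcal B}\min(\langle y,a\rangle^2,\Lambda),$$

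and keeps the coefficients of $y$ in $\hat{\mathcal B}$ whose squares exceed $\Lambda$.

A random variable $X$ is *strictly sub-Gaussian* if $\mathbb E e^{\lambda X}\le\exp(\lambda^2\mathbb EX^2/2)$ for all real $\lambda$. A centered vector $z$ is *white* if $\mathbb Ezz^T=I$.

**Theorem 1** ([2, Theorem 3]). *Let $z$ be white, with $\langle z,v\rangle$ strictly sub-Gaussian for every $v\in\mathbb R^n$. Let $M\ge15$, $\lambda>2$ and $\Lambda=4\lambda(1+5\log M)$. Then the best basis estimator satisfies (1) with $c=2\lambda\Lambda/(\lambda-2)$ and $\delta=e/M$.*

## 3. Coefficientwise Sub-Gaussian Noise

**Definition 1.** A noise vector $z$ is *admissible* for $\mathcal L$ if it is white and $\langle z,a\rangle$ is strictly sub-Gaussian for each atom $a$.

Admissible noise is a sub-Gaussian vector in the sense of [2], by Lemma 1 there. It satisfies

$$P(\|z\|_{\mathcal L}>t)\le2Me^{-t^2/2}.\tag{2}$$

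For a single basis, (2) gives (1) with $c=O(\log(n/\delta))$, by thresholding at $2t$.

**Definition 2.** $F(\mathcal L,\delta)$ is the infimum of the numbers $c$ such that, for each admissible noise law, some estimator satisfies (1) with probability at least $1-\delta$ for every $s$.

The estimator may depend on the noise law, although those in our upper bounds do not. All our lower bounds use the following testing argument.

**Lemma 1.** *Let $v_0=0,v_1,\dots,v_J$ have mutual distances at least $2r>0$. Suppose that for each $j\ge1$ there is an event $E_j$, with $P(E_j)\ge q$, such that*

$$P(E_j\cap\{z+v_j\in S\})\le D\,P(z\in S)\quad\text{for all Borel sets }S.\tag{3}$$

*Then, for any $s_0$ and any estimator, one of the signals $s=s_0+v_j$, $0\le j\le J$, satisfies*

$$P(\|\hat s-s\|\ge r)\ge\frac{qJ}{J+D}.$$

*Proof.* By translation take $s_0=0$. The sets $S_j=\{y:\|\hat s(y)-v_j\|<r\}$ are disjoint. Let $\pi=\max_{j\ge0}P(z+v_j\notin S_j)$. By (3), $\pi\ge q-DP(z\in S_j)$ for $j\ge1$. Summing gives $J\pi\ge Jq-DP(z\notin S_0)\ge Jq-D\pi$. □

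**Remark 1.** For Gaussian white noise, (3) holds with $E_j=\{\langle z,v_j\rangle\le0\}$, $q=1/2$ and $D=\max_j\exp(\|v_j\|^2/2)$. The two signals $\pm a/2$, with $a$ an atom, give $F(\mathcal L,\delta)\ge1$ for $\delta\le1/6$. Taking $s_0=0$ and $v_j=\sqrt{2\log n}\,u_j$ gives the familiar bound $F(\{\mathcal U\},\delta)\ge\frac12\log n$ for $\delta<1/4$.

## 4. Libraries of Bases and Coefficientwise Sub-Gaussian Noise

### 4.1. Haar wavelet packets

Let $n=2^m$ and identify $\mathbb R^n$ with $(\mathbb R^2)^{\otimes m}$. Put

$$u_0=(1,0),\quad u_1=(0,1),\quad w_0=(1,1)/\sqrt2,\quad w_1=(1,-1)/\sqrt2.$$

For binary words $x$ and $\xi$, let $u_x$ and $w_\xi$ be the corresponding tensor products. Write $|x|$ for the number of ones in $x$.

The atoms of the Haar packet library $\mathcal H_n$ [14] are the vectors $w_\xi\otimes u_x$, where the lengths of $\xi$ and $x$ add up to $m$. Thus $M=n(m+1)$. A basis is specified by a binary tree of depth at most $m$ in which every internal node has two children. It consists of all atoms whose $\xi$ is a leaf. The trivial tree gives $\mathcal U$, and the full tree gives the Walsh basis $\mathcal W$.

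For $N=2^k\ge2$ and $b\in\{0,1\}^k$, the noiselets are

$$\gamma_b=\bigotimes_{j=1}^k\big(1,(-1)^{b_j}i\big)\in\mathbb C^N.$$

They are orthogonal and have squared norm $N$. Pairing $(1,\pm i)$ with any of $u_0,u_1,w_0,w_1$ gives an eighth root of unity. Hence

$$\langle\gamma_b,a\rangle\ \text{ is an eighth root of unity for every atom $a$ of }\mathcal H_N.\tag{4}$$

Let $h_N=\operatorname{Re}\gamma_{0\cdots0}$, that is, $h_N(x)=\cos(\pi|x|/2)$. Then $\|h_N\|^2=N/2$ and $\|h_N\|_{\mathcal H_N}\le1$.

**Lemma 2.** *We can write $h_N=g-f$, where $f$ has at most $2N^{1-\kappa}$ nonzero coordinates in $\mathcal U$ and $g$ has at most $2N^{1-\kappa}$ nonzero coordinates in $\mathcal W$.*

*Proof.* The interval $(k/4,3k/4)$ contains at most $\lceil k/4\rceil$ even integers. Choose a polynomial $Q$ of degree at most $k/4$ with $Q(j)=\cos(\pi j/2)$ at each of them. Put

$$g(x)=\tfrac12\big(1+(-1)^{|x|}\big)Q(|x|),\qquad f=g-h_N.$$

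Both $g$ and $h_N$ vanish when $|x|$ is odd. So $f(x)=0$ for $k/4<|x|<3k/4$.

The function $Q(|x|)$ has degree at most $k/4$ in the bits of $x$, so it is a combination of the $w_\xi$ with $|\xi|\le k/4$. Multiplication by $(-1)^{|x|}$ replaces $\xi$ by its complement. Thus $\langle g,w_\xi\rangle=0$ for $k/4<|\xi|<3k/4$.

In both cases the number of remaining words is at most

$$2\sum_{j\le k/4}\binom kj\le2\cdot2^{kH(1/4)}=2N^{1-\kappa},$$

where $H$ is the binary entropy. □

**Theorem 2.** *Let $n=2^m=JN$, with $J=2^\ell$ and $N\ge2$, and let $T\ge4$ be an integer. There is a white noise $z$, with $\langle z,a\rangle$ standard normal for every atom $a$ of $\mathcal H_n$, that has the following property. For every estimator there is a signal $s$ such that*

$$\mathcal R^\star(s)\le2(\ell+1)N^{1-\kappa}\quad\text{and}\quad P\Big(\|\hat s-s\|^2\ge\frac N{8T^4}\Big)\ge\Big(1-\frac3T\Big)\frac J{J+8N}.$$

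*Proof.* Put $\alpha=T^{-2}$. Lemma 3 in Appendix A provides a white noise $\zeta\in\mathbb R^N$ with standard normal coefficients in $\mathcal H_N$. It also provides an event $E$, with $P(E)\ge1-3/T$, such that

$$P(E\cap\{\zeta+\alpha h_N\in S\})\le8N\,P(\zeta\in S)\quad\text{for all Borel sets }S.\tag{5}$$

Take independent copies $(\zeta_\xi,E_\xi)$, one for each frequency band $\xi\in\{0,1\}^\ell$, and set

$$z=\sum_\xi w_\xi\otimes\zeta_\xi.$$

This vector is white. Every atom of $\mathcal H_n$ has the form $a'\otimes a''$, with $a'$ a unit vector of $\mathbb R^J$ and $a''$ an atom of $\mathcal H_N$. Its coefficient is $\sum_\xi\langle w_\xi,a'\rangle\langle\zeta_\xi,a''\rangle$. This is a combination of independent standard normal variables whose squared weights sum to $1$, so it is standard normal.

With $f$ and $g$ from Lemma 2, define

$$s_0=\alpha\sum_\xi w_\xi\otimes f,\qquad v_\xi=\alpha\,w_\xi\otimes h_N.$$

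Since $w_0+w_1=\sqrt2\,u_0$, the sum of the $w_\xi$ over all $\xi\in\{0,1\}^\ell$ extending a word $\theta$ is a multiple of $w_\theta\otimes u_{0\cdots0}$. In particular, $s_0$ has at most $2N^{1-\kappa}$ nonzero coordinates in $\mathcal U$.

Now fix $\xi$. For $1\le j\le\ell$, let $\theta_j$ consist of the first $j$ letters of $\xi$, with the last of them flipped. Each other word of length $\ell$ extends exactly one $\theta_j$. As $f+h_N=g$, there are numbers $c_j$ with

$$s_0+v_\xi=\sum_{j=1}^\ell c_j\,w_{\theta_j}\otimes u_{0\cdots0}\otimes f+\alpha\,w_\xi\otimes g.$$

Take the tree whose leaves are $\theta_1,\dots,\theta_\ell$ and all words of length $m$ extending $\xi$. In its basis, each of the $\ell+1$ terms has at most $2N^{1-\kappa}$ nonzero coordinates. This bounds $\mathcal R^\star$ for all $J+1$ signals.

The $v_\xi$ are orthogonal and have squared norm $\alpha^2N/2$. By (5) and the independence of the bands, (3) holds with $E_\xi$ and $D=8N$. Apply Lemma 1 with $r^2=\alpha^2N/8$. □

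**Corollary 1.** *For all large $n=2^m$, each statement below holds for some white noise whose coefficients in $\mathcal H_n$ are each standard normal.*

*(a) Every estimator has, at some $s$, $P\big(\|\hat s-s\|^2>n^{\kappa/2}m^{-6}\,\mathcal R^\star(s)\big)\ge1-4/m$.*

*(b) Every estimator has, at some $s$, $P\big(\|\hat s-s\|^2>2^{-13}n^{\kappa}\,\mathcal R^\star(s)\big)\ge1/(36n)>e/M$.*

*Proof.* For (a), take $T=m$ and let $N$ be the largest power of two with $8mN^2\le n$. Then $J/(J+8N)\ge1-1/m$. The ratio of the two bounds in Theorem 2 is at least $(n/32m)^{\kappa/2}/(16m^5)$. For (b), take $J=1$ and $T=4$. □

Since $\kappa/2>0.094$, part (a) gives the claim in the abstract.

### 4.2. An arbitrary library

Define the modulus

$$\rho(\mathcal L)=\sup\left\{\frac{\|s-s'\|^2}{\mathcal R^\star(s)+\mathcal R^\star(s')}:\ s\ne s',\ \|s-s'\|_{\mathcal L}\le1\right\}.$$

Moduli of this kind govern recovery from adversarial noise [15], and the upper bound below is the usual optimal recovery argument. The new point is the lower bound: at the confidence level of Theorem 1, admissible noise is essentially as harmful as an adversary.

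**Theorem 3.** *For every library in $\mathbb R^n$, $n\ge24$, and every $0<\delta<3/n$,*

$$\frac{\rho(\mathcal L)}{24}\le F(\mathcal L,\delta)\le16\,\rho(\mathcal L)\log\frac{2M}\delta.$$

*The upper bound holds for all $0<\delta<1$.*

The range $\delta<3/n$ includes $\delta=e/M$, because $M\ge n$.

*Proof.* Let $t^2=2\log(2M/\delta)$, and let $\hat s$ minimize $\mathcal R^\star$ on the compact set $\{v:\|y-v\|_{\mathcal L}\le t\}$. By (2), this set contains $s$ with probability at least $1-\delta$. In that case $\|\hat s-s\|_{\mathcal L}\le2t$ and $\mathcal R^\star(\hat s)\le\mathcal R^\star(s)$. Since $2t\ge1$,

$$\|\hat s-s\|^2\le4t^2\rho(\mathcal L)\Big(\mathcal R^\star\big(\tfrac{\hat s}{2t}\big)+\mathcal R^\star\big(\tfrac s{2t}\big)\Big)\le8t^2\rho(\mathcal L)\,\mathcal R^\star(s).$$

For the lower bound, Remark 1 lets us assume $\rho(\mathcal L)>24$. Take $s,s'$ as in the definition of $\rho$, and put $h=s-s'$ and $R=\mathcal R^\star(s)+\mathcal R^\star(s')$. Suppose that $\|h\|^2>24R$. If $R<1$, we would have $\|h\|^2\le2\|s\|^2+2\|s'\|^2=2R$. Hence $R\ge1$ and $\|h\|^2>24$.

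Lemma 5 in Appendix A now gives an admissible noise and a number $\theta>0$, with $1/6\le\theta^2\le1/3$, such that (3) holds for $v_1=\theta h$, $q=6/n$ and $D=1$. Apply Lemma 1 to the signals $\theta s'$ and $\theta s$. Both have oracle risk at most $R$. For one of them, the squared error is at least $\|h\|^2/24$ with probability at least $3/n$. Therefore $F(\mathcal L,\delta)\ge\|h\|^2/(24R)$, and we take the supremum. □

Lemma 2 and Proposition 1 in Appendix B give

$$n^\kappa/8\le\rho(\mathcal H_n)\le2+\sqrt{n\log_2n}.\tag{6}$$

### 4.3. Spikes and sines

The polynomial loss is not peculiar to Walsh functions.

**Definition 3.** Let $A\ge1$. An orthonormal basis $\{\phi_k/\sqrt n\}_{k=1}^n$ is *$A$-trigonometric* if $|\phi_k(x)|\le A$ for all $k$ and $x$, and every pointwise product of three of the $\phi_k$, repetitions allowed, is a linear combination of at most $A$ of them.

The Walsh basis qualifies with $A=1$. By the product-to-sum formulas, the real Fourier basis and the cosine bases DCT-II and DCT-IV qualify with $A=4$, for every $n$.

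**Theorem 4.** *For all $A,\beta\ge1$ there is $c>0$ such that the following holds for all large $n$. If $M\le n^\beta$ and $\mathcal L$ contains $\mathcal U$ and an $A$-trigonometric basis, then $\rho(\mathcal L)\ge n^c$. Consequently $F(\mathcal L,e/M)\ge n^c/24$.*

*Proof.* Products and functions of vectors are taken pointwise. For a uniformly random index $k$, Parseval's identity reads

$$\mathbb E\langle\phi_k,v\rangle^2=\|v\|^2.\tag{7}$$

Put $q=\lceil2\beta+4\rceil$, $m=\lceil8q^3A^2\log n\rceil$ and $T=\lceil\sqrt n\rceil$. Take uniform indices $k_j,l_j$, standard normal variables $G_j$ and random signs $\varepsilon_j$, all independent. Define

$$W=\sum_{j=1}^mG_j\phi_{k_j},\qquad\psi=T^{-1/2}\sum_{j=1}^T\varepsilon_j\phi_{l_j},\qquad h=\psi\cos W.$$

*Step 1: $h$ is small against every atom.* Let $\nu\ne0$ be an integer vector with $\|\nu\|_1\le2q$. The variable $X=\langle\nu,\phi_k\rangle^2$ lies in $[0,4q^2A^2]$, and $\mathbb EX\ge1$ by (7). Convexity gives $e^{-X/2}\le1-X/(8q^2A^2)$. Hence

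$$0\le\mathbb Ee^{i\langle\nu,W\rangle}=\big(\mathbb Ee^{-X/2}\big)^m\le n^{-q}.$$

For real $v$ with $\|v\|\le1$, expand $\mathbb E|\sum_xv(x)e^{iW(x)}|^{2q}$ as a sum over pairs of $q$-tuples. The pairs that are rearrangements of each other contribute at most $q!$. By the last display, the others contribute at most $n^{-q}\|v\|_1^{2q}\le1$. Thus

$$P(|\langle v,\cos W\rangle|>n^{1/4})\le(q!+1)n^{-q/2}.$$

Apply this to the at most $n^{\beta+1}$ vectors $v=\phi_l\,a/A$, with $a$ an atom. With probability $1-O(1/n)$, we get $|\langle\phi_l\cos W,a\rangle|\le An^{1/4}$ for all $l$ and $a$.

Condition on such a $W$. Then $\langle h,a\rangle$ is a sum of $T$ independent symmetric variables bounded by $A$. By (7), their total variance is $\|a\cos W\|^2\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E\exp(\pm\langle h,a\rangle/A)\le e$. A union bound shows that, with probability $1-O(1/n)$,

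$$\|h\|_{\mathcal L}\le\tau:=A(\beta+1)\log n.\tag{8}$$

*Step 2: $h$ has large norm.* Given the indices, $W(x)$ is a centered Gaussian, so $\mathbb E\cos^2W(x)\ge1/2$. Also $\mathbb E\psi(x)^2=1$ and $\mathbb E\psi(x)^4\le3A^4$. Hence $\mathbb E\|h\|^2\ge n/2$ and $\mathbb E\|h\|^4\le3A^4n^2$. By the Paley–Zygmund inequality,

$$P(\|h\|^2\ge n/4)\ge1/(48A^4).\tag{9}$$

*Step 3: $h$ is a sum of two compressible signals.* Let $d=\lfloor\eta\log n\rfloor$, and let $Q$ be the Taylor polynomial of the cosine of degree $2d-2$. Put $g=\psi\,Q(W)$ and $f=h-g$.

The vector $g$ is a combination of at most $T\binom{m+2d}{2d}$ products, each of an odd number, less than $2d$, of the $\phi_k$. By induction, each such product has at most $A^d$ nonzero coordinates in the trigonometric basis. Moreover,

$$\log\Big(A^d\binom{m+2d}{2d}\Big)\le\Big(\eta\log A+2\eta\log\big(e+4eq^3A^2/\eta\big)+o(1)\Big)\log n.$$

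Fix $\eta=\eta(A,\beta)>0$ so small that the coefficient of $\log n$ has a limit below $1/4$. Then $\mathcal R^\star(g)\le2n^{3/4}$ for large $n$.

If $|w|\le2d/e^2$, then $|\cos w-Q(w)|\le w^{2d}/(2d)!\le e^{-2d}$. The conditional variance of $W(x)$ is at most $A^2m$. Therefore

$$\mathbb E\min(f(x)^2,1)\le e^{-4d}+2\exp\Big(-\frac{2d^2}{e^4A^2m}\Big)\le n^{-3c}$$

for some $c=c(A,\beta)\in(0,1/8)$ and all large $n$. By Markov's inequality, $\mathcal R(f,\mathcal U)\le n^{1-2c}$ with probability at least $1-n^{-c}$.

For large $n$, some outcome satisfies this bound, (8), and the event in (9). The pair $s=f/\tau$, $s'=-g/\tau$ then gives

$$\rho(\mathcal L)\ge\frac{n}{4\tau^2(n^{1-2c}+2n^{3/4})}\ge n^c.$$

The last assertion follows from Theorem 3. □

### 4.4. The number of bases

Whiteness helps when there are few bases and $\delta$ is not small. The next theorem determines by how much.

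**Theorem 5.** *Let $2\le L\le n$ and $0<\delta\le1/8$. Up to absolute constant factors,*

$$\sup_{\#\mathcal L\le L}F(\mathcal L,\delta)\asymp\log n+\min\Big\{\frac L\delta,\ n\log\frac1\delta\Big\}.$$

*The best basis estimator with $\Lambda=32\log(4M/\delta)$ attains the upper bound.*

*Proof.* The upper bound follows from Proposition 2 in Appendix B, since $M\le n^2$ and $\log(1/\delta)$ is at most the minimum above. Remark 1 gives the term $\log n$ in the lower bound. It remains to obtain the minimum.

Put $J=L-1$, $\epsilon=4\delta$ and

$$\theta^2=\tfrac1{200}\min\{J/\epsilon,\ n\log(1/\epsilon)\}.$$

Choose orthonormal vectors $p_1,\dots,p_J$ with entries bounded by $\sqrt{2/n}$, for example from a cosine basis. For large $t$, there are orthogonal maps $O_j$ that send $u_1$ to the direction of $tu_1+\theta p_j$ and satisfy $\|O_j-I\|\le1/(100\sqrt n)$. Let

$$\mathcal L=\{\mathcal U,O_1\mathcal U,\dots,O_J\mathcal U\}.$$

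The signals $s_0=tu_1$ and $s_0+\theta p_j$ all have $\mathcal R^\star\le1$.

Let $\chi$ be Bernoulli with mean $\epsilon$, let $p$ be uniform on $\{\pm p_j\}$, and let $\varepsilon_i$ be random signs, all independent. The vector $Y=\theta\chi p$ has a covariance $C$ with $\|C\|\le1/200$. Define the white noise

$$z=(I-C)^{1/2}\sum_i\varepsilon_iu_i+Y.$$

Each atom $a$ lies within $1/(100\sqrt n)$ of some $u_i$. Hence the coefficient of $\varepsilon_i$ in $\langle z,a\rangle$ exceeds $0.9$. Also $|\langle p_j,a\rangle|\le2/\sqrt n$, so $50\langle Y,a\rangle^2\le\chi\log(1/\epsilon)$ and $\mathbb E\exp(50\langle Y,a\rangle^2)\le2$.

By Lemma 6, the $\varepsilon_i$ term plus $\langle Y,a\rangle$ is strictly sub-Gaussian. The remaining terms are independent multiples of signs, and independent sums preserve strict sub-Gaussianity. So $z$ is admissible.

Condition (3) holds for $v_j=\theta p_j$, with $E_j=\{\chi=0\}$, $q=1-\epsilon$ and $D=2J(1-\epsilon)/\epsilon$. By Lemma 1, at one of the signals the error is at least $\theta/2$ with probability at least

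$$\frac{\epsilon(1-\epsilon)}{2-\epsilon}\ge\frac\epsilon3>\delta.$$

Thus $F(\mathcal L,\delta)\ge\theta^2/4$. Finally, $J\ge L/2$ and $\log(1/\epsilon)\ge\frac13\log(1/\delta)$. □

## 5. Discussion

The proof in [2] bounds the projection of the noise onto subspaces spanned by atoms from two different bases. Theorems 2 and 4 show that some joint hypothesis of this kind is unavoidable. Theorem 5 shows that Theorem 4 cannot extend to fixed $\delta$, since two bases then cost only $O(\log n)$. The bases in its lower bound are nearly parallel, whereas Theorems 2 and 4 cover libraries in common use.

The authors of [2] also propose an extension to colored noise. For Haar packets, no such extension can rest on the variances of the coefficients alone. By (4), the Gaussian vector $z=G_1\operatorname{Re}\gamma_{0\cdots0}+G_2\operatorname{Im}\gamma_{0\cdots0}$, with $G_1,G_2$ independent standard normal variables, has variance one along every atom. Apply Lemma 1 to the signals $f$ and $g$ of Lemma 2, with $E_1=\{G_1\le0\}$ and $D=\sqrt e$. Every estimator then loses a factor $n^\kappa/16$ at one of them, with probability greater than $1/6$. Compare the logarithmic bound of [4] for one basis.

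Our constants are poor, and the polynomial losses are asymptotic statements. We leave open the correct exponent in (6), and the case of wavelet packets built from longer filters.

## Appendix A. Noise Results

**Lemma 3.** *Let $N=2^k\ge2$, let $T\ge4$ be an integer, and put $\alpha=T^{-2}$. There are a white noise $\zeta\in\mathbb R^N$, with standard normal coefficients in $\mathcal H_N$, and an event $E$, with $P(E)\ge1-3/T$, that satisfy (5).*

*Proof.* Let $\mu$ be the law on $\mathbb C$ with independent standard normal real and imaginary parts. Take the following variables, all independent:

- $X$, with $X/\sqrt{1-1/T}$ distributed as $\mu$;
- $K$, uniform on $\{0,\dots,T\}$;
- $\omega_1,\dots,\omega_T$, uniform eighth roots of unity;
- $\Gamma_0,\dots,\Gamma_T$, uniform on the $8N$ vectors $\omega\gamma_b$ with $\omega^8=1$.

Let $\nu$ be the law of $X+\alpha(\omega_1+\dots+\omega_K)$. For $|v|\le1/T$, completing the square shows that the density of $X+v$ with respect to $\mu$ is at most

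$$(1-1/T)^{-1}e^{T|v|^2/2}\le(1-1/T)^{-2}.$$

So, with $p=(1-1/T)^2$, the measure $\nu'=(\mu-p\nu)/(1-p)$ is a probability measure. Like $\mu$ and $\nu$, it is invariant under multiplication by eighth roots of unity.

Take an independent $X'$ with law $\nu'$ and an independent event $E_0$ of probability $p$. Define

$$Z=\begin{cases}X\Gamma_0+\alpha(\Gamma_1+\dots+\Gamma_K)&\text{on }E_0,\\ X'\Gamma_0&\text{otherwise,}\end{cases}\qquad\zeta=\operatorname{Re}Z.$$

For each atom $a$, (4) shows that the $\langle\Gamma_j,a\rangle$ are independent uniform eighth roots of unity. Hence $\langle Z,a\rangle$ has law $p\nu+(1-p)\nu'=\mu$, and $\langle\zeta,a\rangle$ is standard normal.

We have $\mathbb E\Gamma_j=0$, $\mathbb E\Gamma_j\Gamma_j^T=0$ and $\mathbb E\Gamma_j\Gamma_j^*=I$. Thus $\mathbb EZZ^T=0$, and $\mathbb EZZ^*$ is a multiple of $I$. So the covariance of $\zeta$ is a multiple of $I$, and the multiple is $1$ because the coefficients have variance $1$.

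Let $E=E_0\cap\{K<T\}$. Its probability is $pT/(T+1)\ge1-3/T$. Adding $\alpha h_N$ to $\zeta$ amounts to adding one more term, equal to $\alpha\gamma_{0\cdots0}$, to $Z$. So for $0\le j<T$,

$$P(E_0,\,K=j,\,\zeta+\alpha h_N\in S)=8N\,P(E_0,\,K=j+1,\,\Gamma_{j+1}=\gamma_{0\cdots0},\,\zeta\in S).$$

Summing over $j$ gives (5). □

**Lemma 4.** *For real $x$,*

$$\frac{x^2}2-\log\cosh x\ge\frac{x^2\tanh^2x}{12}\ge\frac{\min(x^2,x^4)}{24}.$$

*Proof.* For $x>0$, the left side equals $\int_0^x(x-t)\tanh^2t\,dt$. By concavity, $\tanh t\ge(t/x)\tanh x$ on $[0,x]$, which gives the first inequality. The second follows from $\tanh x\ge\min(x,1)\tanh1$ and $\tanh^21>1/2$. □

**Lemma 5.** *Suppose $\|h\|_{\mathcal L}\le1$ and $\|h\|^2\ge24$. There are an admissible noise $z$, a number $\theta>0$ with $1/6\le\theta^2\le1/3$, and an event $E$ of probability $6/n$, such that*

$$P(E\cap\{z+\theta h\in S\})\le P(z\in S)\quad\text{for all Borel sets }S.$$

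*Proof.* Note that $24\le\|h\|^2\le n$. Put $\epsilon=12/n\le1/2$ and

$$\Sigma_1=\frac{23I+hh^T}{24},\qquad\Sigma_0=\frac{I-\epsilon\Sigma_1}{1-\epsilon}.$$

The largest eigenvalue $b^2$ of $\Sigma_1$ lies between $\|h\|^2/24$ and $\|h\|^2/12$. So $\epsilon b^2\le1$, and $\Sigma_0$ is nonnegative definite.

Choose an orthonormal basis $p_1,\dots,p_n$ with $p_1=h/\|h\|$. With a Bernoulli variable $\chi$ of mean $\epsilon$ and random signs $\varepsilon_i$, all independent, set

$$z=\Sigma_\chi^{1/2}\sum_i\varepsilon_ip_i.$$

This noise is white. Put $\theta=2b/\|h\|$ and $E=\{\chi=1,\varepsilon_1=-1\}$. On $E$, adding $\theta h$ to $z$ has the effect of flipping $\varepsilon_1$. This proves the displayed inequality.

It remains to check admissibility. Fix an atom $a$. Given $\chi$, the variable $\langle z,a\rangle$ is a sum of $n$ independent multiples of signs, with variance

$$V=1-\Delta(\chi-\epsilon),\qquad\Delta=\frac{1-\langle h,a\rangle^2}{24(1-\epsilon)}\in[0,\tfrac1{12}].$$

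The function $\Phi(t)=\log\cosh\sqrt t$ is concave. Put $x=|\lambda|/\sqrt n$ and $\tau=\frac n2x\tanh x$. Jensen's inequality, followed by the tangent bound for $\Phi$ at $x^2$, gives

$$\log\mathbb E\big(e^{\lambda\langle z,a\rangle}\mid\chi\big)\le n\Phi(x^2V)\le n\log\cosh x-\tau\Delta(\chi-\epsilon).$$

For $t\ge0$ we have $\log\mathbb Ee^{-t(\chi-\epsilon)}\le\epsilon(e^{-t}-1+t)\le\epsilon t^2/2$. Taking $t=\tau\Delta$ and using Lemma 4,

$$\log\mathbb Ee^{\lambda\langle z,a\rangle}\le n\log\cosh x+\frac n{96}x^2\tanh^2x\le\frac{nx^2}2=\frac{\lambda^2}2.\qquad\square$$

**Lemma 6.** *Let $Y$ be symmetric, with $\mathbb Ee^{Y^2/b^2}\le2$, and let $\varepsilon$ be an independent random sign. If $c^2\ge24b^2$, then $c\varepsilon+Y$ is strictly sub-Gaussian.*

*Proof.* Put $U=Y^2/b^2$ and $t=\lambda^2b^2/2$. If $t\le1$, then

$$\mathbb Ee^{\lambda Y}=\mathbb E\cosh\lambda Y\le\mathbb Ee^{tU}\le1+t\,\mathbb EU+2t^2.$$

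If $t\ge1$, then $\lambda Y\le U+t/2$ gives $\mathbb Ee^{\lambda Y}\le2e^{t/2}\le e^{2t}$. In both cases

$$\log\mathbb Ee^{\lambda Y}\le\lambda^2\mathbb EY^2/2+2\min(t,t^2).$$

With $x=c\lambda$ we have $t\le x^2/48$. By Lemma 4, the last term is at most $x^2/2-\log\cosh x$. Adding $\log\cosh x$ to both sides proves the claim. □

## Appendix B. Intermediate Results

**Proposition 1.** *For $n=2^m$, $\rho(\mathcal H_n)\le2+\sqrt{nm}$.*

*Proof.* Let $h=s-s'$ satisfy $\|h\|_{\mathcal H_n}\le1$, and put $R=\mathcal R^\star(s)+\mathcal R^\star(s')$. In an optimal basis for $s$, write $s=s_1+r$, where $s_1$ keeps the coefficients larger than $1$ in modulus. Write $s'=s_1'+r'$ likewise. If $s_1$ and $s_1'$ have $K$ terms in total, then $R=K+\|r\|^2+\|r'\|^2$.

The smallest tree containing the nodes $\xi$ of these $K$ atoms has at most $Km+1$ leaves. In its basis, each of the $K$ atoms has at most one nonzero coordinate per leaf. So $h$ agrees with $r-r'$ outside at most $K(Km+1)$ coordinates, and on those it is bounded by $1$. Hence $\|h\|^2\le mR^2+2R$. As also $\|h\|^2\le n$,

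$$\|h\|^2/R\le\min(mR+2,\ n/R)\le2+\sqrt{nm}.\qquad\square$$

**Proposition 2.** *For any library of $L$ bases, any admissible noise and $0<\delta<1$, the best basis estimator with $\Lambda=32\log(4M/\delta)$ satisfies (1), with probability at least $1-\delta$, for*

$$c=9\Lambda+36\min\{2L/\delta,\ 4n\log(3/\delta)\}.$$

*Proof.* Write $\Lambda=16t^2$, so that $t\ge1$. By (2), $\|z\|_{\mathcal L}\le t$ with probability at least $1-\delta/2$. We work on this event.

Call an atom $a$ *large* if $|\langle s,a\rangle|>3t$. Let $k_{\mathcal B}$ be the number of large atoms in $\mathcal B$, and let $r_{\mathcal B}$ be the projection of $s$ onto the span of the other atoms of $\mathcal B$. These quantities are deterministic. Put

$$Z=\max_{\mathcal B}\frac{|\langle z,r_{\mathcal B}\rangle|}{\|r_{\mathcal B}\|},\qquad\text{with }0/0=0.$$

If $a$ is not large, then $\langle y,a\rangle^2\le\Lambda$. If $a$ is large, then $\min(\langle y,a\rangle^2,\Lambda)-\langle z,a\rangle^2$ lies in $[3t^2,16t^2]$. Thus, for some $\theta_{\mathcal B}\in[3,16]$,

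$$\mathcal E(y,\mathcal B)-\|z\|^2=\|r_{\mathcal B}\|^2+2\langle z,r_{\mathcal B}\rangle+\theta_{\mathcal B}t^2k_{\mathcal B}.$$

Compare $\hat{\mathcal B}$ with a basis $\mathcal B$ attaining $\mathcal R^\star(s)$, using $2|\langle z,r\rangle|\le\frac12\|r\|^2+2Z^2$ for both residuals. This gives

$$\tfrac12\|r_{\hat{\mathcal B}}\|^2+3t^2k_{\hat{\mathcal B}}\le\tfrac32\|r_{\mathcal B}\|^2+16t^2k_{\mathcal B}+4Z^2\le\Lambda\mathcal R^\star(s)+4Z^2.$$

The estimator discards every atom that is not large, and it errs by at most $5t$ on each large one. Therefore

$$\|\hat s-s\|^2\le\|r_{\hat{\mathcal B}}\|^2+25t^2k_{\hat{\mathcal B}}\le9\Lambda\mathcal R^\star(s)+36Z^2.$$

If $\mathcal R^\star(s)<1$, no atom is large, so $\hat s=0$ and the squared error equals $\mathcal R^\star(s)$. Otherwise (1) holds with $c=9\Lambda+36Z^2$.

It remains to bound $Z$. Whiteness gives $\mathbb EZ^2\le L$. Each atom satisfies $\mathbb Ee^{\langle z,a\rangle^2/4}\le\sqrt2$ by [2, Theorem 4]. Since $Z\le\|z\|$, convexity over one basis gives $\mathbb Ee^{Z^2/4n}\le\sqrt2$. By Markov's inequality, $Z^2$ exceeds $2L/\delta$ with probability at most $\delta/2$, and the same is true for $4n\log(3/\delta)$. Use the smaller of the two numbers. □
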